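\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\setlist[enumerate]{label=\roman*),topsep=3pt,itemsep=0pt}

\newcommand{\Alog}{\ensuremath{\mathcal{A}\mathit{log}}}
\newcommand{\un}{\mathbf{u}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\no}{\mathit{no}}
\newcommand{\isset}{\mathit{set}}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\cnt}{\mathtt{count}}
\newcommand{\Gwf}{\Gamma_{\mathrm{wf}}}
\newcommand{\WF}{\mathrm{WF}}

\title{Intensional Sets beyond the Gelfond-Zhang Fragment:\\
When \Alog\ Captures the Whole Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

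\begin{document}
\maketitle

\begin{abstract}
Cabalar, Fandinno, Fari\~nas del Cerro and Pearce added intensional sets to Quantified Equilibrium Logic with partial functions, and proved that a fragment of their logic agrees with Gelfond and Zhang's language \Alog. We extend this correspondence to the whole logic and determine exactly which aggregates are needed to do so. First, we give a reduct that characterises the equilibrium models of every theory and specialises to the Gelfond-Zhang reduct. Second, we study translations into \Alog\ programs with auxiliary predicates, grounded over the logic's domain of nested sets and equipped with built-in predicates for membership and nesting level. Finite disjunctive programs represent all finite theories if and only if some aggregate is defined on an infinite set of tuples of equal length. In that case there is a translation that is polynomial, modular and one-to-one on models. Finite normal programs suffice if and only if, for some fixed tuple length, one aggregate is defined on sets as large as any level of the domain. In particular, $\cnt$ and $\mathtt{sum}$ on finite sets are not enough, while adding $\mathtt{min}$ on sets of integers is enough for disjunctive programs but not for normal ones. Finally, if rule bodies may compare two sets, normal programs with a single such rule always suffice.
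\end{abstract}

\section{Introduction}

Aggregates are among the most useful constructs of Answer Set Programming (ASP), and their meaning under recursion has long been debated. In the language \Alog\ (Gelfond and Zhang 2014), a rule may use a set only after all its elements have been established. Cabalar et al.\ (2018) gave a logical account of this principle. They extended Quantified Equilibrium Logic with partial functions (Cabalar 2011) by terms for \emph{intensional sets}, and treated an aggregate as a function applied to such a term. Their main theorem says that equilibrium models coincide with the stable models given by the Gelfond-Zhang (GZ) reduct on a fragment called \emph{GZ-theories}.

Much of the logic lies outside that fragment. A GZ-theory has no inner quantifiers, no nested intensional sets and no user-defined functions. An intensional set may only occur as the argument of a predefined aggregate whose value is compared with a number. For instance, let $e(x,y)$ mean that course $x$ has prerequisite $y$. The rule
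\begin{equation}\label{eq:ok}
\ok(x)\ \leftarrow\ \{y: e(x,y)\}=\{y: e(x,y)\wedge \ok(y)\}
\end{equation}
says that a course is feasible if all its prerequisites are, and it is already not a GZ-formula. Later work covers aggregates nested in conditions (Cabalar et al.\ 2019) and, under the different semantics of \texttt{clingo}, rules that combine partial functions with unnested aggregates (Cabalar et al.\ 2026). These results do not say how the logic as a whole relates to \Alog.

This paper settles that question. We first extend the GZ reduct to all terms and formulas, which removes every syntactic restriction from the theorem of Cabalar et al.\ (2018). We then ask when an arbitrary theory can be rewritten, with auxiliary predicates, as an ordinary \Alog\ program under the \emph{original} reduct. The answer depends only on the sizes of the sets on which the predefined aggregates have a value. For disjunctive programs, one infinite set of tuples of equal length is necessary and sufficient. This is so even though quantifiers range over an uncountable domain and the set may be countable. For normal programs, one aggregate must accept sets as large as any level of the domain. In both cases the translation takes polynomial time when the condition holds. When it fails, no finite program represents even a three-rule theory built around~\eqref{eq:ok}.

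These are results about expressive power. As in the original theorem, variables are grounded over the whole domain of nested sets, so the programs are not meant for finite grounding. The translations use a few built-in predicates about that domain, listed below. The impossibility results hold whatever further built-in predicates are allowed.

The paper is structured as follows. Section~\ref{sec:back} recalls the logic and \Alog. Section~\ref{sec:reduct} presents the general reduct. Sections~\ref{sec:disj} and~\ref{sec:normal} treat disjunctive and normal programs, and Section~\ref{sec:conc} discusses related work. Proofs are in the appendix; we work in ZFC throughout.

\section{Background: Equilibrium Logic with Intensional Sets}\label{sec:back}

We follow Cabalar et al.\ (2018). Let $D_0$ be the set of ground terms over a countable set of constructors that includes the integers. Writing $\mathit{Tup}(X)$ for the nonempty finite tuples over $X$, the \emph{domain} $D$ is given by
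\[
D_{n+1}=D_n\cup 2^{\mathit{Tup}(D_n)},\qquad D=\bigcup_{n\in\N}D_n .
\]
Thus $|D_0|=\aleph_0$ and $|D_{n+1}|=2^{|D_n|}$. A \emph{$k$-set} is a set of $k$-tuples that belongs to $D$, that is, a subset of $(D_n)^k$ for some $n$. We identify a $1$-tuple with its component.

Each symbol is either \emph{predefined} or a \emph{user} symbol. A predefined function denotes a fixed partial function on $D$. Examples are the constructors, the arithmetic and set operations, the formation of extensional sets, and the \emph{aggregates}, which are partial functions from sets to integers. A predefined predicate denotes a fixed relation. We assume that the following are predefined:
\begin{enumerate}
\item equality, the arithmetic comparisons and the graphs of the predefined functions;
\item for each $k$, membership $\tup{x_1,\dots,x_k}\in y$ and the predicate $\isset_k(y)$, ``$y$ is a $k$-set'';
\item the level predicate ``$n\in\N$ and $x\in D_n$''.
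\end{enumerate}
This list is longer than the one in the original paper, most notably by iii). It plays no role in Section~\ref{sec:reduct}.

\emph{Terms} are variables, elements of $D$ (as their own names), expressions $f(\vec\tau)$, and intensional sets $\{\vec x:\vec\tau:\varphi\}$, in which $\vec x$ is bound and $\varphi$ is any formula. A \emph{set name} $\{\vec x:\varphi\}$ abbreviates $\{\vec x:\vec x:\varphi\}$. \emph{Formulas} are built from atoms $p(\vec\tau)$ using $\bot,\top,\wedge,\vee,\to,\forall,\exists$, and $\neg\varphi$ stands for $\varphi\to\bot$. A \emph{theory} is a set of sentences. Rules are read as their universal closures.

A \emph{fact} has the form $p(\vec c)$ or $f(\vec c)=d$, with $p,f$ user symbols and $\vec c,d$ in $D$. A set of facts is \emph{functional} if it gives each $f(\vec c)$ at most one value. A coherent interpretation in the sense of Cabalar et al.\ is determined by its facts, so we take an \emph{interpretation} to be a pair $\tup{H,T}$ of functional sets with $H\subseteq T$. Put $I^h=H$ and $I^t=T$.

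\begin{definition}[Values and satisfaction]
For $w\in\{h,t\}$, values $\sigma^w(\tau)\in D\cup\{\un\}$ of ground terms and truth of sentences at $w$ are defined by simultaneous recursion. Here $\un$ means undefined.
\begin{enumerate}
\item $\sigma^w(c)=c$ for $c\in D$. A tuple or function application with an undefined argument is undefined, and an atom with an undefined argument is false. Otherwise, predefined symbols have their fixed meaning and user symbols are read from $I^w$.
\item For $\tau=\{\vec x:\vec\tau(\vec x):\varphi(\vec x)\}$, let $\ext^w(\tau)$ be the collection of all $\sigma^w(\vec\tau(\vec c))$ such that $\varphi(\vec c)$ is true at $w$. It is replaced by $\un$ if it contains $\un$ or does not belong to $D$.\footnote{The original definition is silent about values that would fall outside $D$, such as that of $\{x:x=x\}$. We take them to be undefined. We also omit predefined atoms from models.} Then $\sigma^t(\tau)=\ext^t(\tau)$. The value $\sigma^h(\tau)$ is $\ext^h(\tau)$ if the two extensions are equal, and $\un$ otherwise.
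\item $\bot,\top,\wedge,\vee,\forall,\exists$ are classical at each world, with quantifiers ranging over $D$. An implication is true at $t$ if it holds materially at $t$, and at $h$ if it holds materially at both worlds.
\end{enumerate}
\end{definition}

Evaluation at $t$ depends only on $T$. We write $\sigma_T$ and $T\models\varphi$ for it, and $\tup{H,T}\models\varphi$ for truth at $h$. An immediate induction gives \emph{persistence}: $\sigma^h(\tau)\in\{\un,\sigma_T(\tau)\}$, and truth at $h$ implies truth at $t$. Moreover, the two worlds agree on an expression if $H$ and $T$ agree on its user symbols. A functional set $T$ is an \emph{equilibrium model} of $\Gamma$ if $T\models\Gamma$ and there is no $H\subsetneq T$ with $\tup{H,T}\models\Gamma$.

An atom is \emph{regular} if it contains no intensional set and no user function. A \emph{set atom} has the form $f\{\vec x:\psi\}\unlhd\tau$, where $f$ is an aggregate, $\psi$ is a propositional combination of regular atoms, $\unlhd$ is an arithmetic comparison and $\tau$ is an arithmetic term. A \emph{GZ-theory} consists of universal closures of propositional combinations of regular and set atoms.\footnote{We take $\psi$ to be quantifier-free because the reduct in the original theorem is defined for quantifier-free formulas. Theorem~\ref{thm:reduct} covers quantified conditions too.}

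An \emph{\Alog\ program} is a set of rules $a_1\vee\dots\vee a_m\leftarrow b_1\wedge\dots\wedge b_l$. Each $a_i$ is a regular atom with a user predicate. Each $b_j$ is a regular atom, a negated regular atom, or a set atom whose condition is a conjunction of regular atoms. In programs, the arguments of regular atoms are variables or elements of $D$. A program is \emph{normal} if $m\le1$ in every rule.

Let $r$ be a ground instance of a rule over $D$ whose body is true in $T$. The GZ reduct replaces its body by a set $B_T(r)$. This set consists of the user atoms among the $b_j$, together with the user atoms of every instance $\psi(\vec c)$ true in $T$ of a set name $\{\vec x:\psi\}$ in $r$. Call $H$ \emph{$T$-closed} for the program if, for every such $r$,
\begin{equation}\label{eq:closed}
B_T(r)\subseteq H\quad\text{implies that some head atom of $r$ is in $H$.}
\end{equation}
Then $T$ is an \emph{answer set} if it is a minimal $T$-closed set. This is the definition of Gelfond and Zhang (2014), with infinite sets allowed as in (Gelfond and Zhang 2016). The latter paper also allows equalities between set names, as in~\eqref{eq:ok}, with the same $B_T(r)$. We exclude those from programs except in Proposition~\ref{prop:seteq}.

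\section{A Reduct for Arbitrary Theories}\label{sec:reduct}

We assign reducts to terms as well as to formulas. The reduct of a term states what must be derived before its value can be used. All reducts are infinitary propositional formulas whose atoms are facts, and they are read classically.

\begin{definition}[Reduct]\label{def:reduct}
Let $T$ be a functional set of facts. The reduct $\alpha^T$ of a ground term, tuple or sentence $\alpha$ is $\bot$ if $\alpha$ is undefined or false in $T$. Otherwise:
\begin{enumerate}
\item $c^T=\top^T=\top$ for $c\in D$, and $\tup{\tau_1,\dots,\tau_n}^T=\bigwedge_i\tau_i^T$.
\item For predefined $f$ and $p$, the reduct of $f(\vec\tau)$ and of $p(\vec\tau)$ is $\vec\tau^{\,T}$.
\item For user symbols $f$ and $p$, with $\vec c=\sigma_T(\vec\tau)$,
\[
f(\vec\tau)^T=\vec\tau^{\,T}\wedge\big(f(\vec c)=\sigma_T(f(\vec c))\big),\qquad p(\vec\tau)^T=\vec\tau^{\,T}\wedge p(\vec c).
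\]
\item The reduct commutes with $\wedge,\vee,\to$, and turns $\forall$ and $\exists$ into the conjunction and the disjunction of the reducts of all instances.
\item For $\tau=\{\vec x:\vec\tau(\vec x):\varphi(\vec x)\}$, put $C=\{\vec c\mid T\models\varphi(\vec c)\}$ and $C_{\vec d}=\{\vec c\in C\mid\sigma_T(\vec\tau(\vec c))=\vec d\,\}$. Then
\begin{equation}\label{eq:setred}
\tau^T=\bigwedge_{\vec c\in C}\big(\varphi(\vec c)^T\to\vec\tau(\vec c)^T\big)\ \wedge\bigwedge_{\vec d\in\sigma_T(\tau)}\ \bigvee_{\vec c\in C_{\vec d}}\varphi(\vec c)^T .
\end{equation}
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:reduct}
For every interpretation $\tup{H,T}$, ground term or tuple $\tau$, and sentence $\varphi$:
\begin{enumerate}
\item $\sigma^h(\tau)\ne\un$ iff $H$ satisfies $\tau^T$;
\item $\tup{H,T}\models\varphi$ iff $H$ satisfies $\varphi^T$.
\end{enumerate}
\end{proposition}

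\begin{theorem}\label{thm:reduct}
A functional set $T$ is an equilibrium model of an arbitrary theory $\Gamma$ iff it is a minimal model of $\Gamma^T=\{\varphi^T\mid\varphi\in\Gamma\}$.
\end{theorem}

For a set name, the implications in~\eqref{eq:setred} are trivial and each $C_{\vec d}$ is a singleton. The reduct of a true set atom is therefore equivalent to $\bigwedge_{\vec c\in C}\varphi(\vec c)^T$, which is its GZ reduct. Hence Theorem~\ref{thm:reduct}, restricted to GZ-theories, is the theorem of Cabalar et al.\ (2018). In particular, the answer sets of a program are its equilibrium models. For other set terms, both parts of~\eqref{eq:setred} matter.

\begin{example}
Let $\tau=\{x:\cnt\{y:q(x,y)\}:p(x)\}$, and consider the theory
\[
p(1),\qquad q(1,0),\qquad q(2,0)\leftarrow p(2),\qquad p(2)\leftarrow\cnt(\tau)=1 .
\]
For $T=\{p(1),p(2),q(1,0),q(2,0)\}$ we have $\sigma_T(\tau)=\{1\}$, and $\tau^T$ is equivalent to
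\[
\big(p(1)\to q(1,0)\big)\wedge\big(p(2)\to q(2,0)\big)\wedge\big(p(1)\vee p(2)\big).
\]
A set that contains the two facts and omits $p(2)$ satisfies $\tau^T$, so it violates the reduct of the last rule. Hence $T$ is an equilibrium model. Demanding all true instances of $p(x)$, as the GZ reduct does, would reject $T$. Note also that $\tau^T$ is not monotone: it holds in $\{p(1),q(1,0)\}$ and fails when $p(2)$ is added.
\end{example}

\section{Translation into Disjunctive \Alog\ Programs}\label{sec:disj}

The example shows that the original reduct cannot simply be applied to general terms. We now ask whether it applies after a translation. From here on, a fact $f(\vec c)=d$ is identified with an atom $p_f(\vec c,d)$, where $p_f$ is a predicate reserved for $f$.

\begin{definition}[Representation]
A theory $\Pi$ \emph{represents} $\Gamma$ if deleting the atoms of the \emph{auxiliary} predicates, those user predicates that do not come from $\Gamma$, maps the equilibrium models of $\Pi$ onto those of $\Gamma$. The representation is \emph{one-to-one} if this map is a bijection.

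A \emph{modular translation} assigns to each sentence $\varphi$ a finite program $\pi(\varphi)$, with auxiliary predicates private to $\varphi$, such that $\bigcup_{\varphi\in\Gamma}\pi(\varphi)$ represents $\Gamma$ one-to-one for every finite or infinite theory $\Gamma$.
\end{definition}

One small theory turns out to be as hard to represent as any.

\begin{example}\label{ex:wf}
Let $\Gwf$ consist of rule~\eqref{eq:ok} and
\[
e(x,y)\leftarrow\neg\neg e(x,y),\qquad\qquad\bot\leftarrow\neg\ok(x).
\]
The first of these chooses any relation $e$, and the second requires every $\ok(c)$ to be derived. Rule~\eqref{eq:ok} applies to $c$ only if the successors of $c$ form a $1$-set. It then derives $\ok(c)$ from the atoms $\ok(d)$ for all those successors $d$. So the equilibrium models correspond to the members of the class $\WF$ of relations $e\subseteq D^2$ in which the successors of each element form a $1$-set and there is no infinite path $e(c_0,c_1),e(c_1,c_2),\dots$
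\end{example}

\begin{theorem}\label{thm:disj}
With the domain and predefined predicates of Section~\ref{sec:back}, the following are equivalent:
\begin{enumerate}
\item for some $k$, some aggregate is defined on an infinite $k$-set;
\item there is a polynomial-time modular translation of all sentences into \Alog\ programs;
\item some finite GZ-theory represents $\Gwf$.
\end{enumerate}
\end{theorem}

Nothing is assumed about the values of the aggregate in i). The translation uses only the fact that a true set atom waits for every element of its set.

The main difficulty in proving ii) is the existential quantifier. At world $h$, a program must enforce that some element of $D$ has a given property, although its rules may only have countable bodies after the reduct. Our program does not guess that element directly. It guesses a family of sets, and countable rules force the family to be a countably complete ultrafilter on some $D_n$. By a theorem of Ulam, the ultrafilter concentrates on one element, which is the witness.

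\section{Translation into Normal \Alog\ Programs}\label{sec:normal}

Without disjunction, countable sets are no longer enough.

\begin{theorem}\label{thm:normal}
With the domain and predefined predicates of Section~\ref{sec:back}, the following are equivalent:
\begin{enumerate}
\item there are an aggregate $f$ and a number $k$ such that, for every $n$, $f$ is defined on a $k$-set of cardinality at least $|D_n|$;
\item from every finite theory one can compute in polynomial time a finite normal \Alog\ program that represents it one-to-one;
\item some finite normal \Alog\ program represents $\Gwf$.
\end{enumerate}
\end{theorem}

The idea behind ii) is that a set $H$ refuting the minimality of $T$ is the union of its restrictions to the levels $D_n$, and each restriction can be stored in one element of $D$. These partial refutations form a forest, and $T$ is minimal exactly when the forest has no infinite path. As Example~\ref{ex:wf} suggests, the GZ treatment of recursion tests for just that. Rule~\eqref{eq:ok} can itself perform the test, which gives a result with no hypothesis on aggregates for the language of Gelfond and Zhang (2016).

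\begin{proposition}\label{prop:seteq}
With the domain and predefined predicates of Section~\ref{sec:back}, every finite theory is represented one-to-one by rule~\eqref{eq:ok} together with finitely many normal rules without set atoms. These rules can be computed in polynomial time.
\end{proposition}

Modularity cannot be added to Theorem~\ref{thm:normal}, for a familiar reason involving head cycles (compare Eiter et al.\ 2004).

\begin{proposition}\label{prop:nomod}
There is no modular translation into normal \Alog\ programs, whatever the aggregates.
\end{proposition}

Theorems~\ref{thm:disj} and~\ref{thm:normal} divide families of aggregates into three classes, and common aggregates give examples of each. The table shows whether finite programs represent all finite theories.
\begin{center}
\begin{tabular}{p{8.6cm}cc}
\hline
Available aggregates & Disjunctive & Normal\\
\hline
$\cnt$ and $\mathtt{sum}$, on finite sets only & no & no\\
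these, and $\mathtt{min}$ on sets of integers with a least element & yes & no\\
$\mathtt{sum}$ on sets of tuples with integer first components, all but finitely many of them zero & yes & yes\\
\hline
\end{tabular}
\end{center}
In the second row, $\mathtt{min}$ is defined on $\N$ but on no uncountable set. In the third, $\mathtt{sum}$ is defined on every $\{0\}\times D_n$.

\section{Conclusions and Related Work}\label{sec:conc}

We have extended the correspondence of Cabalar et al.\ (2018) from GZ-theories to all theories in two ways. With a generalised reduct it holds unconditionally. With the original reduct it holds through polynomial translations, under conditions on the aggregates that are necessary as well as sufficient.

Definition~\ref{def:reduct} builds on the reduct of Ferraris (2005) and its infinitary version (Truszczy\'nski 2012). Cabalar et al.\ (2019) replace GZ aggregates, including aggregates nested in conditions, by propositional formulas. Our translations go in the opposite direction, and start from a language with quantifiers, partial functions and sets as values. Fandinno and Hansen (2025) characterise the aggregates of \texttt{clingo} and \texttt{dlv} by intensional functions. Cabalar et al.\ (2026) add partial functions and flatten them away, for rules with unnested $\cnt$ and $\mathtt{sum}$. We replace functions by their graphs in the same way, following Cabalar (2011).

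The closest translation results concern programs without aggregates. Zhang et al.\ (2011) translate first-order theories into disjunctive programs over finite structures. Over infinite structures, Zhang and Zhang (2017) show that disjunctive and normal programs are equally expressive, and observe that they do not capture $\Sigma^1_2$. Our theorems identify exactly which aggregates let such programs represent all theories over $D$, and show that $\mathtt{min}$ separates the two kinds of program there.

Several tools in the proofs are due to others. Saturation was introduced by Eiter and Gottlob (1995), and Alviano et al.\ (2015) used it to rewrite aggregates modularly. Naming subformulas by rules goes back to Lloyd and Topor (1984), and level mappings to Fages (1994). The theorem on ultrafilters is from Ulam (1930). Lemma~\ref{lem:tree} is a version for $D$ of the theorem of Chang and Moschovakis (1970) that $\Pi^1_1$ relations on $V_\kappa$ are inductive when $\kappa$ has cofinality $\omega$. Lemma~\ref{lem:diag} is a version of the known fact that well-foundedness is not analytic in such settings; see Dimonte and Motto Ros (2025). We prove both lemmas in the form needed here.

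Our lower bounds concern finite programs and use the full domain $D$. We leave open the corresponding classification for restricted domains, and whether the level predicate can be dropped.

\appendix
\section{Proofs of results}

\begin{proof}[Proof of Proposition~\ref{prop:reduct}]
We use simultaneous induction on the size of the expression, counting each element of $D$ as one symbol. If the expression is undefined or false in $T$, both sides fail by persistence. Assume otherwise.

An argument that is defined at $h$ has the same value as in $T$. So a tuple, or an application of a predefined symbol, is defined or true at $h$ iff all its arguments are defined at $h$. For a user symbol, the corresponding fact must also belong to $H$. The cases $\wedge,\vee,\forall,\exists$ follow directly from the induction hypothesis. So does $\to$, since its condition at $t$ holds by assumption.

Let $\tau=\{\vec x:\vec\tau:\varphi\}$. Every $\vec c$ with $\varphi(\vec c)$ true at $h$ lies in $C$. By the induction hypothesis, the first part of~\eqref{eq:setred} says that no tuple collected at $h$ is undefined. If this fails, then $\sigma^h(\tau)=\un$. If it holds, persistence gives $\ext^h(\tau)\subseteq\sigma_T(\tau)$. The second part then says that this inclusion is an equality, that is, $\sigma^h(\tau)\neq\un$.
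\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduct}]
By Proposition~\ref{prop:reduct}, the subsets $H$ of $T$ that satisfy $\Gamma^T$ are those with $\tup{H,T}\models\Gamma$. Both sides of the theorem say that $T$ is such a subset and is the only one.
\end{proof}

A \emph{classical formula} has no functions or intensional sets and is read in classical logic over~$D$. Its predicates are either predefined or relation variables, and the latter take only variables as arguments. Repeated subformulas are stored once when we measure size. Conditions such as ``$A=D_n$'', ``$A=\N$'' or ``$g$ is the graph of a function from a set of $k$-tuples onto $A$'' have evident classical definitions from the predicates of Section~\ref{sec:back}, and we write them informally. For each user predicate $p$, including each $p_f$, the relation variables $p^h$ and $p^t$ stand for its extensions in $H$ and $T$.

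\begin{lemma}\label{lem:classical}
From a formula $\varphi$ one can compute in polynomial time classical formulas $\varphi_h$ and $\varphi_t$ that express, for every interpretation, its truth at $h$ and at $t$. No $p^h$ occurs in $\varphi_t$.
\end{lemma}

\begin{proof}
Give each occurrence of a term $\tau$ a new variable $y_\tau$. Along with $\varphi_w$ we define formulas $V_w[\tau]$ expressing $\sigma^w(\tau)=y_\tau$. For a tuple $\vec\tau$, let $V_w[\vec\tau]$ be the conjunction over its components, and let $\vec y$ list their new variables.

For a variable or an element of $D$, $V_w[\tau]$ is $y_\tau=\tau$. For $\tau=f(\vec\tau)$ it is $\exists\vec y\,(V_w[\vec\tau]\wedge G(\vec y,y_\tau))$, where $G$ is the predefined graph of $f$ or is $p_f^w$. An atom $p(\vec\tau)$ becomes $\exists\vec y\,(V_w[\vec\tau]\wedge p^w(\vec y))$, with $p^w=p$ if $p$ is predefined. For $\tau=\{\vec x:\vec\tau:\varphi\}$ with $\vec\tau$ of length $k$, put
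\begin{align*}
X_w=\isset_k(y_\tau)&\wedge\forall\vec x\,\big(\varphi_w\to\exists\vec y\,(V_w[\vec\tau]\wedge\vec y\in y_\tau)\big)\\
&\wedge\forall\vec y\,\big(\vec y\in y_\tau\to\exists\vec x\,(\varphi_w\wedge V_w[\vec\tau])\big).
\end{align*}
This says $\ext^w(\tau)=y_\tau$, so we take $V_t[\tau]=X_t$ and $V_h[\tau]=X_h\wedge X_t$. Finally, $(\varphi\to\psi)_h=(\varphi_h\to\psi_h)\wedge(\varphi_t\to\psi_t)$, and in the remaining cases the subscript commutes with the connective or quantifier. Each symbol of the input contributes polynomially many new subformulas.
\end{proof}

For a sentence $\varphi$, let $\mu_\varphi$ be the conjunction of $\varphi_t$ with the statement that $p^t_f$ is functional for each user function $f$ of $\varphi$. With $p$ ranging over the user symbols of $\varphi$, let
\[
\theta_\varphi=\varphi_h\wedge\bigwedge_p\forall\vec x\,\big(p^h(\vec x)\to p^t(\vec x)\big)\wedge\bigvee_p\exists\vec x\,\big(p^t(\vec x)\wedge\neg p^h(\vec x)\big).
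\]
On those symbols, $\mu_\varphi$ says that $T$ is a functional model of $\varphi$. Given that, $\theta_\varphi$ says that $H\subsetneq T$ and $\tup{H,T}\models\varphi$.

\begin{lemma}[Skolem normal form]\label{lem:skolem}
From a classical sentence $\theta$ one can compute in polynomial time an equivalent sentence
\[
\exists\vec R\ \Big(\Phi\wedge\bigwedge_i\forall\vec x\,\exists y\,W_i(\vec x,y)\Big),
\]
where the $W_i$ are among the new relation variables $\vec R$, and $\Phi$ is a finite conjunction of universally closed disjunctions of atoms and negated atoms.
\end{lemma}

\begin{proof}
Write $\theta$ using $\neg,\wedge,\exists$. For each subformula $\psi$ introduce a relation $R_\psi$ on its free variables. For atoms, negations and conjunctions, add the clauses that define $R_\psi$ from the atom or from the relations of the immediate subformulas. For $\psi=\exists y\,\chi$, add $\forall\vec x\exists y\,W_\psi(\vec x,y)$ and the clauses
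\[
R_\chi(\vec x,y)\to R_\psi(\vec x),\qquad R_\psi(\vec x)\wedge W_\psi(\vec x,y)\to R_\chi(\vec x,y).
\]
By induction, these conditions force each $R_\psi$ to be the relation defined by $\psi$. They hold for those relations when $W_\psi$ is defined by $\psi\to\chi$. Finally, add the clause $R_\theta$.
\end{proof}

The next lemma uses \emph{Ulam's theorem}: the least cardinal that carries a nonprincipal ultrafilter closed under countable intersections, if there is one, is strongly inaccessible (Ulam 1930; Jech 2003, Chapter~10). In particular, every ultrafilter on $D_n$ that is closed under countable intersections contains a singleton.

\begin{lemma}\label{lem:ulam}
A collection $W\subseteq D$ is nonempty iff there are relations $U,L,K$ on $D$ such that $\exists n{\in}\N\,L(n)$, $\forall g\,\exists n{\in}\N\,K(g,n)$, and the following hold universally:
\begin{align}
L(n)\wedge\text{``$A=D_n$''}&\to U(A),\label{u1}\\
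U(A)\wedge K(g,n)\wedge\text{``$g:A\to\N$ and $B=g^{-1}(n)$''}&\to U(B),\label{u2}\\
U(A)\wedge U(B)&\to\text{``$A\cap B\neq\emptyset$''},\label{u3}\\
U(A)\wedge\text{``$A=\{y\}$''}&\to W(y).\label{u4}
\end{align}
\end{lemma}

\begin{proof}
Given $c\in W$, let $U$ consist of the $1$-sets containing $c$, and let $L=\{n\mid c\in D_n\}$. Let $K$ assign to $g$ the least $n\in\N$ with $\tup{c,n}\in g$, or $0$ if there is none. All the conditions hold.

Conversely, \eqref{u1} gives some $A=D_n$ in $U$. Let $\mathcal U$ be the family of subsets of $A$ that are in $U$. Every function $A\to\N$ is a $2$-set. So by~\eqref{u2}, every partition of $A$ into countably many pieces has a piece in $\mathcal U$. By~\eqref{u3}, any two members of $\mathcal U$ intersect. Hence $\mathcal U$ contains exactly one of $B$ and $A\setminus B$ for each $B\subseteq A$, and it is closed under supersets within $A$.

Given $B_0,B_1,\ldots\in\mathcal U$, partition $A$ into $\bigcap_iB_i$ and the sets $\{a\mid i\text{ is least with }a\notin B_i\}$. Each of the latter misses some $B_i$, so $\bigcap_iB_i\in\mathcal U$. Thus $\mathcal U$ is an ultrafilter closed under countable intersections. It contains a singleton by Ulam's theorem, and \eqref{u4} gives $W\ne\emptyset$.
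\end{proof}

We first write our translations with two extra kinds of body element. A \emph{test} $[\chi]$ is the formula $\neg\neg\chi$, where $\chi$ is classical and each $p^t$ is written as $p$. A \emph{bounded quantifier} $\forall y{\in}A\ p(\vec x,y)$ is the formula $\forall y\,(y\in A\to p(\vec x,y))$, with $A$ a variable. An \emph{extended rule} may contain tests and at most one bounded quantifier. By Theorem~\ref{thm:reduct}, the equilibrium models of extended rules are still described by~\eqref{eq:closed}, and we call them answer sets as well. A test contributes nothing to $B_T(r)$, and a bounded quantifier contributes the atoms $p(\vec c,d)$ for $d\in A$.

Given an aggregate $f$ and a number $k$, call a $1$-set \emph{covered} if it is the image, under some function, of a $k$-set on which $f$ is defined.

\begin{lemma}\label{lem:ext}
Fix $f$ and $k$. Consider a set of extended rules in which the tests of each rule imply that the range $A$ of its bounded quantifier is covered. Each rule can be replaced, in polynomial time, by finitely many \Alog\ rules with private auxiliary predicates, so that the resulting program represents the original set one-to-one. No disjunction is introduced, and the removal of tests introduces no set atom.
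\end{lemma}

\begin{proof}
\emph{Bounded quantifiers.} For each rule containing $\forall y{\in}A\ p(\vec x,y)$, take a new predicate $q$ and add the rule
\[
q(\vec x,g,\vec z)\leftarrow\tup{\vec z,y}\in g\wedge p(\vec x,y),
\]
where $\vec z$ has length $k$. Using new variables $g$ and $v$, replace the quantifier by
\[
\big[\text{``$g$ maps a $k$-set onto $A$''}\wedge\forall y{\in}A\ p(\vec x,y)\big]\ \wedge\ f\{\vec z:q(\vec x,g,\vec z)\}=v .
\]
For a set $X$ of old atoms, let $X^+$ be $X$ together with the atoms derived from it by the added rules. The new predicates occur in no other head. So, by minimality, every answer set of the new program has the form $T^+$.

When the new test holds in $T^+$, the set name denotes the domain of $g$. Since $A$ is covered, an old body is true in $T$ iff the new body is true in $T^+$ for some $g$ and $v$. For any such $g$ and any $H\subseteq T$, the set $H^+$ contains all $q(\vec c,g,\vec z)$ with $\vec z$ in the domain of $g$ iff $H$ contains all $p(\vec c,d)$ with $d\in A$. Hence $H$ is $T$-closed for the old rules iff $H^+$ is $T^+$-closed for the new ones. Moreover, a $T^+$-closed subset of $T^+$ with old part $H$ includes $H^+$, and then $H^+$ is $T^+$-closed too. So $T$ is an answer set iff $T^+$ is one.

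\emph{Tests.} Write $\chi$ using $\neg,\wedge,\forall$. For each subformula $\psi$ take a new predicate $\no_\psi$ on its free variables. Omitting arguments, add the rules
\[
\no_\psi\leftarrow\neg\psi\ \ (\psi\text{ atomic}),\qquad
\no_{\neg\psi}\leftarrow\neg\no_\psi,\qquad
\no_{\psi_1\wedge\psi_2}\leftarrow\no_{\psi_i}\ \ (i=1,2),\qquad
\no_{\forall y\psi}\leftarrow\no_\psi ,
\]
and replace $[\chi]$ by $\neg\no_\chi$. Each condition~\eqref{eq:closed} now mentions only old atoms or only new atoms, so minimality can be checked separately on the two parts. By induction on subformulas, the new part is closed and minimal iff each $\no_\psi$ holds exactly of the tuples that falsify $\psi$ in the old part. In that case $\neg\no_\chi$ has the truth value of $[\chi]$, and the conditions on the old part are the original ones.
\end{proof}

For a relation $R$, we write $R|_n$ for its restriction to $D_n$.

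\begin{lemma}\label{lem:tree}
From a classical sentence $\theta(\vec P,\vec Q)$ one can compute in polynomial time a classical formula $E(x,y)$, with relation variables among $\vec P$, such that the relation $E_{\vec P}$ it defines always satisfies:
\begin{enumerate}
\item $\exists\vec Q\,\theta$ holds iff $E_{\vec P}$ has an infinite path;
\item the successors of each element form a $1$-set;
\item $E_{\vec P}|_0$ is empty, and $E_{\vec P}|_{n+1}$ depends only on $\vec P|_n$.
\end{enumerate}
This holds with any further fixed relations taken as predefined.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:skolem}, and add a relation variable $M_i$ for each $W_i$. Let $R_1,\dots,R_s$ list $\vec Q$, $\vec R$ and the $M_i$. For $n\in\N$, let $\Theta_n$ be the conjunction of three conditions:
\begin{enumerate}[label=(\alph*)]
\item the clauses of $\Phi$ hold for all values of their variables in $D_n$;
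\item for all $i$ and all $\vec c$ in $D_n$, there is $m\in\N$ with $M_i(\vec c,m)$;
\item for all $i$, all $\vec c$ in $D_n$ and all natural $m\le n$, if $M_i(\vec c,m)$ then $W_i(\vec c,d)$ for some $d\in D_m$.
\end{enumerate}
Since $\N\subseteq D_0$, the truth of $\Theta_n$ depends only on the restrictions of the relations to $D_n$.

A \emph{node of height $n$} is a singleton $\{\tup{n,D_n,R_1,\dots,R_s}\}$, where the $R_j$ are relations on $D_n$ that satisfy $\Theta_n$ together with $\vec P$. A nullary relation is stored as $0$ or $1$. Let $E(x,y)$ say that $x$ is a node of some height $n$, that $y$ is a node of height $n+1$, and that the relations in $y$ restrict to those in $x$. This is a classical formula of polynomial size: quantify over the components of the two tuples, and express $R_j(\vec x)$ by membership in a component.

A node of height $n$ belongs to $D_{n+2}$, which gives ii). It does not belong to $D_n$. Otherwise its component $D_n$ would too, whereas every set in $D_n$ has cardinality less than $|D_n|$. So $D_0$ contains no nodes and the nodes in $D_{n+1}$ have height at most $n$. This gives iii).

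For i), suppose $\exists\vec Q\,\theta$. Choose witnesses $\vec Q$ and $\vec R$, and let $M_i(\vec c,m)$ mean that $m\in\N$ and $W_i(\vec c,d)$ for some $d\in D_m$. The restrictions to $D_0,D_1,\dots$ form an infinite path.

Conversely, the unions of the relations along an infinite path satisfy $\Theta_n$ for all large $n$. By (a), they satisfy $\Phi$. Given $i$ and $\vec c$, choose $m$ by (b), and apply (c) for some large $n\ge m$ to obtain $d$ with $W_i(\vec c,d)$. By Lemma~\ref{lem:skolem}, $\exists\vec Q\,\theta$ holds.
\end{proof}

Call a property of relations on $D$ \emph{existential} if it is defined by $\exists\vec Q\,\theta$, where $\theta$ is classical and may mention arbitrary fixed relations on $D$.

\begin{lemma}\label{lem:diag}
Membership in $\WF$ is not existential. Hence, if a finite theory $\Pi$ represents $\Gwf$, then being an equilibrium model of $\Pi$ is not existential.
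\end{lemma}

\begin{proof}
Suppose that $\exists\vec Q\,\theta(e,\vec Q)$ defines $\WF$, and take $E$ from Lemma~\ref{lem:tree}. Put $e_0=\emptyset$ and $e_{n+1}=E_{e_n}$. By iii) and induction, $e_{n+1}|_n=e_n|_n$ for all $n$. So $e=\bigcup_ne_n|_n$ satisfies $e|_n=e_n|_n$, and by iii) again,
\[
E_e|_{n+1}=E_{e_n}|_{n+1}=e_{n+1}|_{n+1}=e|_{n+1}.
\]
Thus $E_e=e$. By i), $e\in\WF$ iff $e$ has an infinite path. By ii) and the definition of $\WF$, $e\in\WF$ iff it has none. This is a contradiction. The second claim follows by quantifying existentially over all user predicates of $\Pi$ other than $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disj}]
Programs are GZ-theories, so ii) implies iii).

\medskip\noindent\emph{i) implies ii).} For the $f$ and $k$ in i), the set $\N$ is covered. Let $\varphi$ be a sentence. Apply Lemma~\ref{lem:skolem} to $\theta_\varphi$. Then apply Lemma~\ref{lem:ulam} to each condition $\forall\vec x\exists y\,W_i(\vec x,y)$, giving $U,L,K$ the extra arguments $\vec x$. The result is an equivalent sentence
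\begin{equation}\label{eq:nf}
\exists\vec R\ \Big(\Phi\wedge\bigwedge_j\forall\vec x\,\exists n{\in}\N\ K_j(\vec x,n)\Big).
\end{equation}
Here the $K_j$ are among $\vec R$, and $\Phi$ is a conjunction of universally closed clauses. Each disjunct in a clause is a literal over $\vec R$ or some $p^h$, or else a \emph{side condition}, meaning a classical formula whose only relation variables are of the form $p^t$.

In the program we write $p$ for $p^h$. The auxiliary predicates are $\vec R$, a proposition $\sat$, and a predicate $\bar r$ for each $r$ that is in $\vec R$ or is a user symbol $p$ of $\varphi$. For a disjunct $\ell$, let $\ell'$ be $\bar r(\vec x)$ if $\ell$ is $r(\vec x)$, let it be $r(\vec x)$ if $\ell$ is $\neg r(\vec x)$, and let it be $[\neg\ell]$ if $\ell$ is a side condition. Let $\pi_0(\varphi)$ consist of
\begin{align}
&\bot\leftarrow[\neg\mu_\varphi],\qquad\bot\leftarrow\neg\sat,\label{r1}\\
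&\bar r(\vec x)\leftarrow\sat,\qquad R(\vec x)\leftarrow\sat,\qquad p(\vec x)\leftarrow\sat\wedge[p(\vec x)],\label{r2}\\
&r(\vec x)\vee\bar r(\vec x),\qquad\sat\leftarrow r(\vec x)\wedge\bar r(\vec x),\label{r3}\\
&\sat\leftarrow\ell_1'\wedge\dots\wedge\ell_m',\label{r4}\\
&\sat\leftarrow[\text{``$A=\N$''}]\wedge\forall n{\in}A\ \bar K_j(\vec x,n),\label{r5}
\end{align}
for all such $r$ and $p$, all $R$ in $\vec R$, all clauses $\ell_1\vee\dots\vee\ell_m$ of $\Phi$, and all $j$. Lemma~\ref{lem:ext} turns $\pi_0(\varphi)$ into a program $\pi(\varphi)$, and all steps take polynomial time. It remains to show that $\Pi=\bigcup_{\varphi\in\Gamma}\pi_0(\varphi)$ represents $\Gamma$ one-to-one. We consider only atoms whose predicates occur in $\Pi$, since minimal models contain no others.

For a set $T$ of non-auxiliary atoms, let $T^*$ be $T$ together with all auxiliary atoms. By \eqref{r1} and~\eqref{r2}, every model of $\Pi$ is $T^*$ for a functional model $T$ of $\Gamma$. Conversely, each such $T^*$ satisfies all the rules. Fix such a $T$, a subset $H\subseteq T$ and a sentence $\varphi\in\Gamma$. Call $H'$ an \emph{expansion} of $H$ if it adds to $H$ only auxiliary atoms of $\pi_0(\varphi)$ and is $T^*$-closed for $\pi_0(\varphi)$. There are two cases.

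If an expansion contains $\sat$, then by~\eqref{r2} it contains all auxiliary atoms of $\pi_0(\varphi)$, and $H$ agrees with $T$ on the symbols of $\varphi$. Conversely, if they agree, adding all those atoms gives an expansion.

If $\sat\notin H'$, then \eqref{r1} and~\eqref{r2} impose no condition on $H'$. Rules~\eqref{r3} say that each $\bar r$ is the complement of $r$ in $H'$. Given that, \eqref{r4} says that $\Phi$ holds, and \eqref{r5} says that the remaining conjuncts of~\eqref{eq:nf} hold. So an expansion without $\sat$ exists iff $\theta_\varphi$ holds, that is, iff $H$ differs from $T$ on the symbols of $\varphi$ and $\tup{H,T}\models\varphi$.

Since $T\models\varphi$, the two cases show that $H$ has an expansion iff $\tup{H,T}\models\varphi$. They also show that the only expansion of $T$ is the full one. Different sentences have disjoint auxiliary predicates, so their expansions can be chosen independently. Hence $T^*$ has a proper subset that is $T^*$-closed for $\Pi$ iff $\tup{H,T}\models\Gamma$ for some $H\subsetneq T$. So $T\mapsto T^*$ is the required bijection.

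\medskip\noindent\emph{iii) implies i).} Suppose that i) fails, and let $\Pi$ be a finite GZ-theory. Every true set atom then has a finite set. So the reduct of each ground instance of a formula in $\Pi$ is a finite propositional formula over $T$.

By Theorem~\ref{thm:reduct}, a model $T$ of $\Pi$ is an equilibrium model iff these reducts entail every $a\in T$. By propositional compactness, they entail $a$ iff finitely many of them do. A finite set of finite formulas has a model omitting $a$ iff it has a finite one. By Proposition~\ref{prop:reduct}, $T$ is therefore an equilibrium model iff $T\models\Pi$ and the following holds:
\begin{quote}
for each $a\in T$ there is a finite set $G$ of ground instances such that every finite $H\subseteq T\setminus\{a\}$ has $\tup{H,T}\not\models\gamma$ for some $\gamma\in G$.
\end{quote}
There are at most $|D|$ atoms, finite sets of atoms and finite sets of instances, so we can code them by elements of $D$. For each of the finitely many predicates $p$ and formulas $\forall\vec x\,\gamma(\vec x)$ of $\Pi$, the statements ``$a$ is $p(\vec x)$'', ``$p(\vec x)\in H$'' and ``$\gamma(\vec x)\in G$'' become fixed relations on $D$. By Lemma~\ref{lem:classical}, the whole condition is then a classical sentence about $T$ and these fixed relations. By Lemma~\ref{lem:diag}, $\Pi$ does not represent $\Gwf$.
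\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Again, ii) clearly implies iii).

\medskip\noindent\emph{i) implies ii).} Under i), every nonempty $1$-set is covered. Let $\varphi$ be the conjunction of the theory. Apply Lemma~\ref{lem:tree} to $\theta_\varphi$, taking the relations $p^t$ as $\vec P$ and the relations $p^h$ as $\vec Q$. A set $T$ that satisfies $\mu_\varphi$ is then an equilibrium model iff $E_T$ has no infinite path. With a new predicate $\ok$, and with $p$ ranging over the user symbols of $\varphi$, take the rules
\begin{align}
&p(\vec x)\leftarrow[p(\vec x)],\qquad\bot\leftarrow[\neg\mu_\varphi],\qquad\bot\leftarrow\neg\ok(x),\label{n1}\\
&\ok(x)\leftarrow[\neg\exists y\,E(x,y)],\label{n2}\\
&\ok(x)\leftarrow\big[\exists y\,E(x,y)\wedge\isset_1(A)\wedge\forall y\,(y\in A\leftrightarrow E(x,y))\big]\wedge\forall y{\in}A\ \ok(y).\label{n3}
\end{align}
Their models are the sets $T^*=T\cup\{\ok(c)\mid c\in D\}$ such that $T$ satisfies $\mu_\varphi$. By Lemma~\ref{lem:tree}~ii), a subset of $T^*$ is $T^*$-closed iff it includes $T$ and contains $\ok(c)$ whenever it contains $\ok(d)$ for all $E_T$-successors $d$ of $c$.

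If a closed subset omits $\ok(c)$, it also omits $\ok(d)$ for some successor $d$, and repeating this gives an infinite path. Conversely, deleting the $\ok$-atoms along an infinite path leaves a closed set. So $T^*$ is an answer set iff $E_T$ has no infinite path, that is, iff $T$ is an equilibrium model. Lemma~\ref{lem:ext} now gives the required normal program.

\medskip\noindent\emph{iii) implies i).} Suppose that i) fails, and let $\Pi$ be a finite normal program. It uses finitely many aggregates and tuple lengths. So there is $\kappa=|D_n|$ such that $|B_T(r)|\le\kappa$ for every $T$ and every ground instance $r$ whose body is true in $T$.

A model $T$ of $\Pi$ is an answer set iff all its atoms are obtained by iterating the implications~\eqref{eq:closed} from the empty set. As $\kappa^+$ is regular and every premise set has size at most $\kappa$, each atom so obtained appears before stage $\kappa^+$. Hence $T$ is an answer set iff $T\models\Pi$ and there is a map $\rho:T\to\kappa^+$ with the following property:
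\begin{quote}
each $a\in T$ is the head of an instance $r$ whose body is true in $T$ and for which $\rho(b)<\rho(a)$ for all $b\in B_T(r)$.
\end{quote}
Since $\kappa^+\le|D|$, we can take a fixed relation on $D$ as a copy of the order on $\kappa^+$. The map $\rho$ is given by one relation variable for each predicate of $\Pi$. For each of the finitely many rules, truth of the body and membership in $B_T(r)$ are classical conditions by Lemma~\ref{lem:classical}. So being an answer set of $\Pi$ is existential. By Lemma~\ref{lem:diag}, $\Pi$ does not represent $\Gwf$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seteq}]
In the preceding construction, replace \eqref{n2} and~\eqref{n3} by $e(x,y)\leftarrow[E(x,y)]$ and rule~\eqref{eq:ok}, where $e$ is new. By minimality, $e$ has extension $E_T$ in every answer set, and every closed subset contains these $e$-atoms. All $\ok$-atoms are true by~\eqref{n1}. By Lemma~\ref{lem:tree}~ii), every instance of the body of~\eqref{eq:ok} is then true, and the rule imposes the same closure condition on $\ok$ as before. The rest of the argument is unchanged. Only tests have to be removed, and that part of the proof of Lemma~\ref{lem:ext} uses no aggregate and is not affected by~\eqref{eq:ok}.
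\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nomod}]
The formulas $a\vee b$, $a\leftarrow b$ and $b\leftarrow a$ together have the equilibrium model $\{a,b\}$, but no two of them do. Suppose that a modular translation gives normal programs $\Pi_1,\Pi_2,\Pi_3$ for them. Their union has an answer set $T$ containing $a$ and $b$. By normality, $T$ has a well-ordered derivation by the implications~\eqref{eq:closed}, with one step for each atom.

The steps for $a$ and $b$ use at most two of the programs. Choose a program that they do not use, and delete its auxiliary atoms from $T$. No other program mentions those atoms. So what remains satisfies the other two programs and is derived by them alone. It is therefore an answer set of their union that contains $a$ and $b$, a contradiction.
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
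\item Alviano, M., Faber, W., and Gebser, M. 2015. Rewriting recursive aggregates in answer set programming: back to monotonicity. \emph{Theory and Practice of Logic Programming 15}, 559--573.
\item Cabalar, P. 2011. Functional answer set programming. \emph{Theory and Practice of Logic Programming 11}, 203--233.
\item Cabalar, P., Fandinno, J., Fari\~nas del Cerro, L., and Pearce, D. 2018. Functional ASP with intensional sets: application to Gelfond-Zhang aggregates. arXiv:1805.00660.
\item Cabalar, P., Fandinno, J., Gryzen, J., Hansen, Z., and Pandey, R. 2026. Answer set programs with intensional functions and aggregates. arXiv:2612.08207.
\item Cabalar, P., Fandinno, J., Schaub, T., and Schellhorn, S. 2019. Gelfond-Zhang aggregates as propositional formulas. \emph{Artificial Intelligence 274}, 26--43.
\item Chang, C. C. and Moschovakis, Y. N. 1970. The Suslin-Kleene theorem for $V_\kappa$ with cofinality$(\kappa)=\omega$. \emph{Pacific Journal of Mathematics 35}, 3.
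\item Dimonte, V. and Motto Ros, L. 2025. Generalized descriptive set theory at singular cardinals of countable cofinality. arXiv:2511.16188.
\item Eiter, T., Fink, M., Tompits, H., and Woltran, S. 2004. On eliminating disjunctions in stable logic programming. In \emph{Proceedings of KR 2004}.
\item Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. \emph{Annals of Mathematics and Artificial Intelligence 15}, 289--323.
\item Fages, F. 1994. Consistency of Clark's completion and existence of stable models. \emph{Methods of Logic in Computer Science 1}, 51--60.
\item Fandinno, J. and Hansen, Z. 2025. Recursive aggregates as intensional functions in answer set programming: semantics and strong equivalence. In \emph{Proceedings of AAAI 2025}. arXiv:2412.10975.
\item Ferraris, P. 2005. Answer sets for propositional theories. In \emph{Proceedings of LPNMR 2005}, 119--131.
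\item Gelfond, M. and Zhang, Y. 2014. Vicious circle principle and logic programs with aggregates. \emph{Theory and Practice of Logic Programming 14}, 587--601.
\item Gelfond, M. and Zhang, Y. 2016. Vicious circle principle and formation of sets in ASP based languages. arXiv:1608.08262.
\item Jech, T. 2003. \emph{Set Theory}, third edition. Springer.
\item Lloyd, J. W. and Topor, R. W. 1984. Making Prolog more expressive. \emph{Journal of Logic Programming 1}, 225--240.
\item Truszczy\'nski, M. 2012. Connecting first-order ASP and the logic FO(ID) through reducts. In \emph{Correct Reasoning}. Springer.
\item Ulam, S. 1930. Zur Masstheorie in der allgemeinen Mengenlehre. \emph{Fundamenta Mathematicae 16}, 140--150.
\item Zhang, H. and Zhang, Y. 2017. Expressiveness of logic programs under the general stable model semantics. \emph{ACM Transactions on Computational Logic 18}, 2. arXiv:1412.0773.
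\item Zhang, H., Zhang, Y., Ying, M., and Zhou, Y. 2011. Translating first-order theories into logic programs. In \emph{Proceedings of IJCAI 2011}.
\end{list}
\endgroup

\end{document}
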